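# BLOW-UP RATES OF THE POSTERIOR IN THE INVERSE SOURCE PROBLEM WITH AN UNDERESTIMATED SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the acoustic inverse source problem with wave numbers in $(0,k)$ and white noise of level $N^{-1/2}$. We ask what the Bayesian method does when the prior confines the source to the unit ball while the true source reaches a radius $R\in(1,2]$. The exterior part of the source is assumed to have nonnegative real part and polynomially nondegenerate mass near $|x|=R$. The priors are series in the singular basis, with polynomial scales and with tails ranging from Gaussian to exponential.

Firstly, we show that the logarithm of the $L^2$ norm of a posterior draw is asymptotic to an explicit elliptic integral, whenever this integral is large compared with $\log(k+\log N)$. The result is uniform in $k$, $N$ and $R$, and the blow-up rate is nondecreasing in $k$. For fixed $R$ and $\log N\gg k$, the same blow-up occurs in every fixed ball around the origin. Secondly, when $N$ exceeds a fixed power of $k+\log N$, a prior on the radius reduces the growth to a power of $k+\log N$. It also locates $R$ at a rate which is minimax over sufficiently large classes of such sources.

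## 1. Introduction

Let $n\ge2$, and let $f\in L^2(\mathbb R^n)$ have compact support. The outgoing solution of $-(\Delta+\kappa^2)u=f$ has, after the usual normalization, the far-field pattern $\hat f(\kappa\theta)$, $\theta\in\mathcal S^{n-1}$. Measuring it for all wave numbers below $k\ge1$ gives the forward map

$$G_kf(\kappa,\theta)=\int_{\mathbb R^n}e^{-i\kappa\theta\cdot y}f(y)\,dy,\qquad G_kf\in\mathbb H:=L^2\big((0,k)\times\mathcal S^{n-1},d\kappa\,d\theta\big).$$

The stability of recovering $f$ improves as $k$ grows; see [BLT10, CIL16, IN20, KSZ24]. Kow and Wang [KW25], building on [Ray13], proved $k$-dependent posterior contraction rates in the model

$$Y=G_kf_0+N^{-1/2}W,\tag{1.1}$$

where $W$ is Gaussian white noise on $\mathbb H$, regarded as a real Hilbert space. Their priors are expansions in the singular basis of $G_k$ on $L^2(B_1)$.

The assumption $\operatorname{supp}f_0\subset\overline B_1$ is only a normalization for the direct problem. In the Bayesian method, however, the ball belongs to the prior, and the user has to guess it. This paper studies what happens when the guess is too small.

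The answer does not follow from the theory of misspecified models [KvdV06], in which the posterior settles near a Kullback–Leibler projection of the truth. By analyticity, $G_kL^2(B_1)$ is dense in $\mathbb H$ but does not contain $G_kf_0$, so there is no projection. See [SS26] for recent results on contraction under misspecification in inverse problems.

We show that the posterior escapes to infinity, and we find its speed. Suppose that $f_0$ has outer radius $R\in(1,2]$ and satisfies Assumption 1 below, and that the prior is a series prior as in Assumption 2 with Gaussian coefficients. For fixed $k$ and $R$, a posterior draw satisfies

$$\log\|f\|_{L^2}\sim\frac{\log N}{2\log\log N}\,\log\big(R+\sqrt{R^2-1}\big),$$

although it fits the noiseless data to within $N^{-1/2+o(1)}$. If instead $\log k\ll\log N\ll k$ and $\pi k(R-1)/\log N\to\vartheta\in(0,1]$, then

$$\|f\|_{L^2}=N^{\frac1\pi\left(\arcsin\sqrt\vartheta+\sqrt{\vartheta(1-\vartheta)}\right)+o(1)}.$$

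Both formulas are limits of a single law, Theorem 3.1. In this situation the additional frequencies, which normally stabilize the problem, can only raise the blow-up rate.

The closest earlier idea is the range test [PSK03] and the related scattering support [KS03]. There, the divergence of a regularized solution indicates that a trial domain is too small. Our results give the rate of such a divergence for multi-frequency data.

The proofs lead to an extrapolation problem for band-limited functions. Landau [Lan86] showed that noisy extrapolation reaches only a limited distance beyond the observed interval, and [BDM19] uses potential theory to find optimal extrapolation errors for entire functions. Our extremal function is a Schwarz–Christoffel integral of the type surveyed in [EY12]. The same elliptic integrals occur in the asymptotics of prolate spheroidal functions [Sle65, BK17]. Logarithmic rates for estimating a support from noisy moments go back to [GS04]. We have not found the blow-up law, or the question it answers, in the literature.

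Section 2 describes the cost of imitating a source from inside $B_1$, and Section 3 states the Bayesian results. Section 4 proves the results of Section 2. Section 5 contains an oracle inequality for the posterior, which is applied in Sections 6 and 7.

**Notations.** We write $G=G_k$, and $\|\cdot\|$ for the norm of $L^2$ or of $\mathbb H$. Constants $c,C>0$, and those implied by $\lesssim$ and $\simeq$, depend only on $n$ and on the constants $M,p$ below, unless stated otherwise. They may change from line to line. The parameter $P$ is always at least $2$, so that $P^C$ absorbs constant factors.

## 2. Imitating a source from inside $B_1$

For $\lambda>0$ and $R\ge1$, define $b=b(\lambda)>1$ and $U_\lambda(R)$ by

$$k\int_1^b\sqrt{\frac{b^2-s^2}{s^2-1}}\,ds=\lambda,\qquad U_\lambda(R)=k\int_1^{\min\{R,b\}}\sqrt{\frac{b^2-s^2}{s^2-1}}\,ds.\tag{2.1}$$

Thus $0\le U_\lambda\le\lambda$, and $U_\lambda(R)=\lambda$ for $R\ge b$.

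The substitution $s^2=b^2(1-\mu^2\sin^2\varphi)$, with $\mu^2=1-b^{-2}$, gives $\lambda=kb\,(\mathbf K(\mu)-\mathbf E(\mu))$ in terms of complete elliptic integrals. Together with the substitution $s=1+t(b-1)$, this shows that

$$\frac{\lambda}{k(b-1)}\ \text{ is a smooth function of }b\ge1,\text{ is }\ge\frac\pi2,\text{ equals }\frac\pi2\text{ at }b=1,\text{ and is }\sim\log b\text{ as }b\to\infty.\tag{2.2}$$

Put $\ell_\lambda=k^{-2}(b^2-1)^{-1}$. For $0<\delta\le1$,

$$U_\lambda(R)\le kb\operatorname{arccosh}R,\qquad \min\big\{\lambda,\sqrt{\delta/\ell_\lambda}\big\}\lesssim U_\lambda(1+\delta)\le\sqrt{2\delta/\ell_\lambda}.\tag{2.3}$$

The upper bounds follow from $b^2-s^2\le b^2-1$. For the lower bound with $\delta\le b-1$, integrate only over $[1,1+\delta/2]$, where $b^2-s^2\ge(b^2-1)/2$.

In this section, $P\ge2$ is any number with $1\le k\le2P$ and $0<\lambda\le P$.

### 2.1. Upper bounds

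No sign condition is needed here.

**Theorem 2.1.** *Let $R\ge1$ and $g\in L^2(B_R)$. There exists $h\in L^\infty(B_1)$ such that*

$$\|h\|_{L^\infty}\le T,\qquad\|G(h-g)\|\le e^{-\lambda}T,\qquad\text{where }T=C(n)P^{2n}e^{U_\lambda(R)}\|g\|_{L^1}.$$

### 2.2. Lower bounds

The outer radius of a source is the least $R$ for which its support lies in $\overline B_R$. Fix $M\ge2$.

**Assumption 1.** The source $f_0$ has outer radius $R\in[1,2]$ and $\|f_0\|\le M$. Moreover, $\operatorname{Re}f_0\ge0$ a.e. outside $B_1$, and

$$\int_{|x|>R-t}\operatorname{Re}f_0\,dx\ge t^M/M\qquad\text{for }0<t\le R-1.$$

No sign is required inside $B_1$, and no symmetry or smoothness is required anywhere. For example, the indicator function of a Lipschitz domain with outer radius in $[1,2]$ is admissible for large $M$.

**Theorem 2.2.** *Under Assumption 1, every $f\in L^2(B_1)$ satisfies*

$$e^{U_\lambda(R)}\le P^C\big(1+\|f\|+e^\lambda\|G(f-f_0)\|\big).$$

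## 3. Blow-up of the Bayesian inference

From now on $N\ge3$ and

$$P=k+\log N.$$

For a prior $\Pi$, the posterior $\Pi(\cdot|Y)$ has density proportional to $\exp\big(N\operatorname{Re}\langle Y,Gf\rangle-\frac N2\|Gf\|^2\big)$ with respect to $\Pi$. We say that it *concentrates on* a set $\mathcal A$ if

$$\mathbb P_{f_0}\big(\Pi(\mathcal A|Y)\ge1-e^{-P}\big)\ge1-e^{-P}.$$

### 3.1. Priors with a fixed radius

Let $\{\varphi_j\}$ be the singular basis of $G$ on $L^2(B_1)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

**Assumption 2.** The prior is the law of $f=\sum_{j\le J}\tau_j\xi_j\varphi_j$. The level $J\in\mathbb N\cup\{\infty\}$ and the complex variables $\xi_j$ are independent, and the $\xi_j$ have a common density $q$. For some $p\in[1,2]$,

$$M^{-1}e^{-M|x|^p}\le q(x)\le Me^{-|x|^p/M},\qquad M^{-1}j^{-M}\le\tau_j\le Mj^{-\frac12-\frac1M},\qquad\mathbb P(J\ge j)\ge e^{-Mj^M}.$$

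This covers the sieve prior of [KW25, Theorem 3.2], as well as Gaussian and Laplace series with polynomial scales. It does not cover the faster decaying scales of [KW25, Theorem 3.3].

Let $\lambda$ and $U$ be determined by

$$\lambda-\Big(1-\frac p2\Big)U_\lambda(R)=\frac12\log N,\qquad U=U_\lambda(R).\tag{3.1}$$

By Lemma 4.1 below, the solution is unique and $U$ is nondecreasing in $k$ and $N$. Also $\frac12\log N\le\lambda\le\frac1p\log N$. For Gaussian coefficients, $\lambda=\frac12\log N$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for all $k\ge1$ and $N\ge3$, the posterior concentrates on the set where*

$$U-C\mathsf e\le\log(1+\|f\|)\le U+C\log P,\qquad\|G(f-f_0)\|\le P^Ce^{U-\lambda}.$$

*Here $\mathsf e=\log P$ if $U\le\lambda/2$, and $\mathsf e=\log P+U^{1/3}(\log P)^{2/3}$ otherwise.*

In particular, $\log\|f\|\sim U$ whenever $U/\log P\to\infty$.

**Corollary 3.2.** *Under Assumptions 1 and 2 with $M$ and $p$ fixed, the following hold on the set of Theorem 3.1 as $N\to\infty$.*

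*(a) If $k$ and $R>1$ are fixed, then $\log\|f\|\sim\frac{\log N}{2\log\log N}\operatorname{arccosh}R$ and $\|G(f-f_0)\|\le N^{-1/2+o(1)}$.*

*(b) If $p=2$, $\log k=o(\log N)$, $\log N=o(k)$ and $\pi k(R-1)/\log N\to\vartheta\in(0,1]$, then*

$$\frac{\log\|f\|}{\log N}\to\frac1\pi\Big(\arcsin\sqrt\vartheta+\sqrt{\vartheta(1-\vartheta)}\Big).$$

*(c) If $R>1$ is fixed, $\log k=o(\log N)$ and $\log N=o(k)$, then $\|f\|=N^{1/p+o(1)}$.*

By (c), heavier tails make the blow-up worse. One might hope that the damage stays near $\partial B_1$, where the modelling error was made. At low noise this is false.

**Theorem 3.3.** *Fix $R\in(1,2]$ and $r\in(0,1)$, and let Assumptions 1 and 2 hold. There are constants $C_*,C$, depending also on $r$ and $R$, such that for $\log N\ge C_*k$ the posterior concentrates on the set where*

$$\big|\log(1+\|f\|_{L^2(B_r)})-U\big|\le C\log P.$$

### 3.2. Priors with a random radius

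Let $\ell=\ell_{(\log N)/2}$. By (2.2),

$$\ell\simeq\frac1{k\log N}\ \text{ if }\log N\le k,\qquad\ell\simeq\left(\frac{\log(e+k^{-1}\log N)}{\log N}\right)^2\ \text{ if }\log N\ge k.$$

In particular $P^{-2}\lesssim\ell\lesssim P^{-1}$.

Suppose that $\log N\gg\log P$. By (2.3) and Theorem 3.1, the posterior outgrows every power of $P$ exactly when $R-1\gg\ell\log^2P$. For large $k$ and $\log N\gg\log^2k$, this threshold is a vanishing fraction of the shortest wavelength. We now use this sensitivity to locate $R$.

Give $\rho$ the prior weights proportional to $\exp(-P^a\rho)$ on the grid of mesh $\lceil P^2\rceil^{-1}$ in $[1,2]$. Given $\rho$, draw $f$ from the prior $\Pi_\rho$ obtained by replacing $B_1$ with $B_\rho$ in Assumption 2.

**Theorem 3.4.** *(a) For every sufficiently large fixed $a$, there are $A$ and $C$, depending also on $a$, with the following property. If Assumption 1 holds and $N\ge P^A$, then the posterior concentrates on the set where*

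$$|\rho-R|\le C\ell\log^2P,\qquad\|f\|\le P^C,\qquad\|G(f-f_0)\|\le P^CN^{-1/2}.$$

*(b) If $M\ge2n+2$ and $P$ is sufficiently large, then every estimator $\hat R$ satisfies*

$$\sup_{f_0}\mathbb P_{f_0}\Big(|\hat R-R|\ge\tfrac12\ell\log^2P\Big)\ge\tfrac13,$$

*where the supremum is over the sources in Assumption 1.*

Part (a) does not assert $L^2$ consistency for the source, since no smoothness of $f_0$ is assumed.

## 4. Proofs of theorems in Section 2

In the upper half-plane, let

$$\Theta(z)=k\int_0^z\sqrt{\frac{b^2-\zeta^2}{1-\zeta^2}}\,d\zeta,$$

with the branch that is positive on $(-1,1)$. Put $u_\lambda=\operatorname{Im}\Theta$, and extend it by $u_\lambda(\bar z)=u_\lambda(z)$.

The derivative $\Theta'$ is nonnegative on $E=[-1,1]\cup\{x\in\mathbb R:|x|\ge b\}$ and purely imaginary on $\mathbb R\setminus E$. Hence $u_\lambda$ is even, vanishes on $[-1,1]$, and equals $U_\lambda(|x|)$ for real $|x|\ge1$. It is subharmonic, with

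$$\Delta u_\lambda=2k\sqrt{\frac{b^2-x^2}{1-x^2}}\;dx\big|_E.\tag{4.1}$$

Since $\Theta'=k+O(|z|^{-2})$, the function $u_\lambda-k|\operatorname{Im}z|$ is bounded. The maximum principle in each half-plane gives

$$0\le u_\lambda(z)-k|\operatorname{Im}z|\le\lambda.\tag{4.2}$$

Moreover, $|\Theta'(z)|\le k+kb\operatorname{dist}(z,\{\pm1\})^{-1/2}$, and $kb\le k+\lambda\le3P$ by (2.2). Therefore

$$|u_\lambda(z)-u_\lambda(z')|\le CP|z-z'|^{1/2}\qquad\text{for }|z-z'|\le1.\tag{4.3}$$

**Lemma 4.1.** *Let $v$ be subharmonic on $\mathbb C$, with $v\le0$ on $[-1,1]$ and $v\le\lambda+k|\operatorname{Im}z|$. Then $v\le u_\lambda$. Consequently, $U_\lambda$ is nondecreasing in $k$, and*

$$\frac{\lambda'}\lambda U_\lambda\le U_{\lambda'}\le U_\lambda\qquad\text{for }0<\lambda'\le\lambda.\tag{4.4}$$

*Proof.* The function $v-u_\lambda$ is subharmonic off $E$, bounded above by (4.2), and nonpositive on $E$. The extended maximum principle [Ran95, Theorem 3.6.9], with $\infty$ as the exceptional boundary point, gives $v\le u_\lambda$. For the remaining claims, apply this comparison to $u_{\lambda'}$, to $(\lambda'/\lambda)u_\lambda$, and to the function belonging to a smaller $k$. □

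*Proof of Theorem 2.1.* For $w\in\mathbb H$, let

$$\phi(z)=G^*w(z)=\int_0^k\!\int_{\mathcal S^{n-1}}e^{i\kappa\theta\cdot z}w(\kappa,\theta)\,d\theta\,d\kappa.$$

Then $|\phi(z)|\le C_n\sqrt k\,\|w\|e^{k|\operatorname{Im}z|}$. Put $S_0=\max_{\overline B_1}|\phi|$ and $S=S_0+C_n\sqrt k\,e^{-\lambda}\|w\|$.

For every segment $\{x+\zeta y:-1\le\zeta\le1\}\subset\overline B_1$, Lemma 4.1 gives

$$|\phi(x+\zeta y)|\le Se^{u_\lambda(\zeta)}\qquad\text{for }\zeta\in\mathbb C.\tag{4.5}$$

Taking diameters, we get $|\phi|\le Se^{U_\lambda(R)}$ on $B_R$.

By (4.3), (4.5) and Cauchy's estimate on discs of radius $P^{-2}$, the derivative of $\phi$ along any unit segment in $\overline B_1$ is at most $CP^2S$. Let $x_0\in\overline B_1$ satisfy $|\phi(x_0)|=S_0$. The segments $[x_0,x_0+\theta]$ with $|\theta|=1$ and $\theta\cdot x_0\le-|x_0|/2$ lie in $\overline B_1$. Thus $|\phi|\ge S_0-S/2$ on a subset of $B_1$ of measure $cP^{-2n}$. It follows that

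$$S\le CP^{2n}\big(\|\phi\|_{L^1(B_1)}+e^{-\lambda}\|w\|\big).$$

Consequently,

$$|\langle w,Gg\rangle|\le T\big(\|G^*w\|_{L^1(B_1)}+e^{-\lambda}\|w\|\big)\qquad\text{for all }w\in\mathbb H.$$

By the Hahn–Banach theorem on $L^1(B_1)\oplus\mathbb H$, we can write $Gg=Gh+y$ with $\|h\|_{L^\infty(B_1)}\le T$ and $\|y\|\le e^{-\lambda}T$. □

For lower bounds we need band-limited functions that nearly attain (4.5). Call a continuous subharmonic function $v$ on $\mathbb C$ a *weight* if, for a fixed constant $C_0$:

- it is invariant under $z\mapsto-z$ and $z\mapsto\bar z$;
- $\big|v(z)-k|\operatorname{Im}z|\big|\le C_0P$;
- its oscillation on every disc of radius $P^{-2}$ is at most $C_0$.

By (4.2) and (4.3), $u_\lambda$ is a weight.

**Lemma 4.2.** *Let $v$ be a weight and $s_0\in[1,2]$. There is an even entire function $\Psi$, nonnegative on $\mathbb R$, such that*

$$|\Psi(z)|\le P^C(1+|z|)^{-n}e^{v(z)}\ \text{ on }\mathbb C,\qquad\Psi\ge e^{v(s_0)}\ \text{ on }[s_0-P^{-C},s_0+P^{-C}].$$

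*Here $C$ depends only on $n$ and $C_0$.*

*Proof.* We use Hörmander's theorem [Hör90, Theorem 4.4.2]: for subharmonic $\varphi$ on $\mathbb C$ and $F\in L^2(e^{-\varphi})$, the equation $\bar\partial y=F$ has a solution with

$$\int|y|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\varphi}.$$

Let $\tilde v=\frac12(1-P^{-1})v$ and $\varphi=2\tilde v+2\log|z-s_0|$. Let $\chi$ be a standard cutoff for the disc $|z-s_0|<P^{-2}$, equal to $1$ on the concentric disc of half the radius. Take $F=\bar\partial\chi$.

The solution $y$ is holomorphic near $s_0$, and integrability forces $y(s_0)=0$. Hence $\psi=\chi-y$ is entire, $\psi(s_0)=1$, and

$$\int|\psi|^2e^{-2\tilde v}(1+|z|^2)^{-3}\le CP^4e^{-2\tilde v(s_0)}.$$

The mean value inequality on discs of radius $P^{-2}$ gives

$$|\psi(z)|\le CP^4(1+|z|)^3e^{\tilde v(z)-\tilde v(s_0)}.$$

With $\operatorname{sinc}z=\sin z/z$, set

$$m(z)=\operatorname{sinc}^{2n+6}\Big(\frac z{(2n+6)P}\Big),\qquad\Psi(z)=2e^{v(s_0)}\frac{m(z)}{m(s_0)}\Big(\psi(z)\overline{\psi(\bar z)}+\psi(-z)\overline{\psi(-\bar z)}\Big).$$

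We have $m(s_0)\ge c$ and $|m(z)|\le P^C(1+|z|)^{-2n-6}e^{|\operatorname{Im}z|/P}$. Since $k\ge1$, we also have

$$\frac{v(s_0)}P+\Big(1-\frac1P\Big)v(z)+\frac{|\operatorname{Im}z|}P\le v(z)+2C_0.$$

This proves the upper bound. The lower bound follows from $\Psi(s_0)\ge2e^{v(s_0)}$ and Cauchy's estimate for $\Psi'$. □

We also use a radial form of the Paley–Wiener theorem. Suppose that $F$ is even and entire, with $|F(z)|\le\mathrm{const}\cdot e^{t|\operatorname{Im}z|}$. Then $F(|x|)$ has Fourier transform supported in $\overline B_t\subset\mathbb R^n$. Indeed, $F(\sqrt{z\cdot z})$ is entire on $\mathbb C^n$, and $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$.

*Proof of Theorem 2.2.* We prove that every weight $v$ with $v(1)=0$ satisfies

$$e^{v(R)}\le P^C\Big(1+\int_{B_1}|f-f_0|e^{v(|x|)}dx+e^{\sup_{\mathbb R}v}\|G(f-f_0)\|\Big).\tag{4.6}$$

The theorem is the case $v=u_\lambda$.

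If $R-1\le P^{-2}$, then $v(R)\le C_0$ and there is nothing to prove. Otherwise, take $\Psi$ from Lemma 4.2 with $s_0=R$, and put $\phi(x)=\Psi(|x|)$. This function is in $L^2(\mathbb R^n)$ and has spectrum in $\overline B_k$. Hence $\phi=G^*w$, where

$$w(\kappa,\theta)=(2\pi)^{-n}\kappa^{n-1}\hat\phi(\kappa\theta),\qquad\|w\|\le k^{\frac{n-1}2}\|\phi\|\le P^Ce^{\sup_{\mathbb R}v}.$$

Since $\phi\ge0$, Assumption 1 gives

$$P^{-C}e^{v(R)}\le\operatorname{Re}\int_{|x|>1}f_0\phi=\operatorname{Re}\langle G(f_0-f),w\rangle+\operatorname{Re}\int_{B_1}(f-f_0)\phi.$$

This proves (4.6). □

## 5. An oracle inequality for the posterior

Write $D(f)=\sqrt N\,\|G(f-f_0)\|$. The leading constant $1$ in the next result is essential when $R\ge b$.

**Proposition 5.1.** *Let $f_0\in L^2(B_2)$ with $\|f_0\|\le M$, and let Assumption 2 hold. The posterior concentrates on the set of $f$ satisfying*

$$D(f)^2+c\|f\|^p\le\inf_{h\in L^2(B_1)}\Big\{D(h)^2+P^C\big(1+D(h)+\|h\|^p\big)\Big\}.\tag{5.1}$$

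*Proof.* Steps 1 to 3 hold for every $\Pi_\rho$, $1\le\rho\le2$, with the same constants.

**Step 1: prior tails.** A union bound shows that $X=\sup_j|\xi_j|^p/\log(ej)$ has an exponential tail. Also $\|f\|^p\le CX$, because $\sum_j\tau_j^2\log^{2/p}(ej)\le C$. Hence there is $\varepsilon_0\in(0,1)$ such that

$$\int e^{2\varepsilon_0\|f\|^p}d\Pi_\rho\le C.\tag{5.2}$$

**Step 2: noise.** By Plancherel's theorem, $\|G\|\le C$ on $L^2(B_2)$. Replace the kernel $e^{-i\kappa\theta\cdot y}$ by its Taylor polynomial of degree less than $d=\lceil C_1P\rceil$. The error is at most $(2ek/d)^d$.

For $C_1$ large, this gives $G=G^{(1)}+G^{(2)}$ on $L^2(B_2)$. Here $G^{(1)}$ has rank at most $J_0=d^n$, and $G^{(2)}$ has Hilbert–Schmidt norm at most

$$\eta=\varepsilon_0N^{-2}/(10P).$$

In particular, $\sigma_{J_0+1}\le\eta$.

Let $Q$ be the orthogonal projection onto the range of $G^{(1)}$. By Gaussian concentration, with probability at least $1-2e^{-2P}\ge1-e^{-P}$,

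$$\|QW\|\le Z:=\sqrt{2J_0}+2\sqrt P,\qquad\|G^{(2)*}(I-Q)W\|\le\eta(\sqrt2+2\sqrt P)\le\varepsilon_0N^{-1/2}.$$

We work on this event. The posterior density is proportional to $e^\Lambda$, where

$$\Lambda(f)=-\tfrac12D(f)^2+\sqrt N\operatorname{Re}\langle W,G(f-f_0)\rangle.$$

Splitting $W$ by $Q$, and using $\|f\|\le1+\|f\|^p$, we obtain

$$\big|\Lambda(f)+\tfrac12D(f)^2\big|\le ZD(f)+\varepsilon_0\|f\|^p+C.\tag{5.3}$$

Put $\mathcal E(f)=\frac12D(f)^2-ZD(f)+\varepsilon_0\|f\|^p$. By (5.2) and (5.3),

$$\int e^{\Lambda+\mathcal E}d\Pi_\rho\le C.\tag{5.4}$$

**Step 3: prior mass.** Choose $C_2$ with $(1+D(0))^2\le C_2N$. Let $h=\sum h_j\varphi_j\in L^2(B_\rho)$ satisfy $\|h\|\le C_2N$. Consider the event

$$J\ge J_0,\qquad|\xi_j-h_j/\tau_j|\le(NJ_0)^{-1/2}\ \text{ for }j\le J_0,\qquad\sum_{j>J_0}\tau_j^2|\xi_j|^2\le C.$$

The last condition has probability at least $1/2$ for suitable $C$. Also $|h_j/\tau_j|\le MJ_0^M\|h\|$ for $j\le J_0$. By Assumption 2, the event therefore has probability at least $\exp(-P^C(1+\|h\|^p))$.

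On this event, $\|f\|\le\|h\|+C$ and

$$\|G(f-h)\|\le CN^{-1/2}+\eta(\|h\|+C)\le CN^{-1/2}.$$

Thus (5.3) gives

$$\int e^\Lambda d\Pi_\rho\ge e^{-T(h)},\qquad T(h):=\tfrac12D(h)^2+P^C\big(1+D(h)+\|h\|^p\big).\tag{5.5}$$

If $\|h\|>C_2N$, then $T(h)\ge T(0)$. So (5.5) holds for every $h\in L^2(B_\rho)$.

**Step 4: conclusion.** Take $\rho=1$. By (5.4), (5.5) and Markov's inequality, the posterior gives mass at least $1-e^{-P}$ to the set where

$$\mathcal E(f)\le\inf_hT(h)+P+C.$$

On this set, for every $h$,

$$D(f)\le2Z+\sqrt{2(T(h)+P+C)}\le P^C\big(1+D(h)+\|h\|^p\big).$$

Insert this bound in the term $ZD(f)$ of $\mathcal E(f)$. The result is (5.1). □

## 6. Proofs of theorems in Section 3.1

*Proof of Theorem 3.1.* We show that every $f$ satisfying (5.1) has the stated properties.

By (3.1), $Ne^{2U-2\lambda}=e^{pU}$. Insert in (5.1) the function $h$ given by Theorem 2.1 for $g=f_0$. This yields

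$$\|f\|\le P^Ce^U,\qquad\|G(f-f_0)\|\le P^Ce^{U-\lambda}.\tag{6.1}$$

It remains to bound $\|f\|$ from below. Put $\gamma=A\log P$, where $A$ is a large constant. Until $A$ is fixed at the end of each case, the constants $C$ do not depend on it.

**Case 1: $U\le\lambda/2$.** If $\lambda\le\gamma$, the claim is trivial. Otherwise $U_{\lambda-\gamma}(R)\ge U-\gamma/2$ by (4.4). Theorem 2.2 with parameter $\lambda-\gamma$, together with (6.1), gives

$$P^{-C}e^{U-\gamma/2}\le1+\|f\|+P^Ce^{U-\gamma}.$$

For large $A$, the last term is absorbed by the left side. This proves the claim.

**Preparation for $U>\lambda/2$.** Now $b\le C$, by (2.2) and (2.3). Define $\epsilon>0$ by

$$\tfrac23k(b-1)\epsilon^{3/2}=\gamma.$$

If $\epsilon>1/6$, then $\lambda\le C\gamma$ and the claim is trivial. Assume that $\epsilon\le1/6$, and set

$$b_i=b-(4-i)\epsilon(b-1),\qquad i=1,2,3,4.$$

Let $\lambda_i$ satisfy $b(\lambda_i)=b_i$, and write $u_i=u_{\lambda_i}$. In particular, $\lambda_4=\lambda$. By (2.2),

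$$\lambda-\lambda_1\le C\epsilon\lambda,\qquad\gamma\le\epsilon\lambda\le CU^{1/3}\gamma^{2/3}.\tag{6.2}$$

For $i<j$, we also have

$$\lambda_j-u_j(b_i)\ge k\int_{b_i}^{b_j}\sqrt{\frac{b_j-s}{b-1}}\,ds\ge\gamma.\tag{6.3}$$

By (6.2), it suffices to prove $\log(1+\|f\|)\ge U-C\epsilon\lambda$.

**Case 2: $R<b_1$.** Comparing the integrands in (2.1) on $[R,b_1]$ and using (6.3), we get

$$\lambda-U\ge\gamma+\lambda_1-u_1(R).$$

Theorem 2.2 with parameter $\lambda_1$, together with (6.1), gives

$$P^{-C}e^{u_1(R)}\le1+\|f\|+P^Ce^{u_1(R)-\gamma}.$$

The last term is absorbed for large $A$. Since $u_1(R)\ge U-(\lambda-\lambda_1)$ by (4.4), the claim follows.

**Case 3: $R\ge b_1$.** Here the residual may be of order one, and Theorem 2.2 alone is insufficient. We show instead that a source of smaller norm could be improved, in contradiction with (5.1).

*A localized test function.* Let $v=2u_1-u_2$. Since $\epsilon\le1/6$, we have $b_2^2-1\le4(b_1^2-1)$. By (4.1), this gives $\Delta u_2\le2\Delta u_1$ on $[-1,1]$. Elsewhere $\Delta u_2\le\Delta u_1$. Hence $v$ is a weight.

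On the positive axis, $v$ vanishes on $[0,1]$, decreases on $[b_1,b_2]$, and equals $2\lambda_1-\lambda_2$ beyond $b_2$. It therefore attains its maximum $v_*$ on $\mathbb R$ at some $s_*\in[1,b_1]$. Using (6.2), (6.3) and $v\le u_1$, we obtain

$$\lambda-C\epsilon\lambda\le v_*\le\lambda,\qquad v(s)\le v_*-\gamma\ \text{ for }|s|\ge b_2.\tag{6.4}$$

Apply Lemma 4.2 to $v-v_*$ at $s_*$. The resulting $\Psi$ has spectrum in $[-k,k]$. Put $w(\kappa,\theta)=\pi^{-1}\hat\Psi(\kappa)$. Since $\Psi$ is even,

$$\phi(x):=G^*w(x)=\int_{\mathcal S^{n-1}}\Psi(x\cdot\theta)\,d\theta\ge0,\qquad\|w\|\le P^C.$$

On $B_1$ we have $\phi\le P^Ce^{-v_*}$.

Let $t=P^{-C}$ be such that $\Psi\ge1$ on $[s_*-t,s_*+t]$. If $R-t/2<|x|\le R$, then $x\cdot\theta$ lies in this interval for all $\theta$ in a spherical cap of radius $t/4$, because $s_*\le R\le2$. Thus $\phi(x)\ge P^{-C}$ for these $x$. Moreover, $R-1\ge(b-1)/2\ge P^{-C}$. Assumption 1 now gives

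$$\operatorname{Re}\langle G(f_0-f),w\rangle\ge P^{-C}-P^Ce^{-v_*}(1+\|f\|).\tag{6.5}$$

*Approximating $w$ by a far field.* Let $\chi$ be a standard even cutoff, equal to $1$ on $[-b_2,b_2]$ and supported in $|s|\le b_2+P^{-2}$. Define $g$ on $\mathbb R^n$ by

$$\hat g(\xi)=\pi^{-1}\widehat{\chi\Psi}(|\xi|).$$

By the radial Paley–Wiener theorem, $g$ is supported in $|x|\le b_2+P^{-2}$. Cauchy's estimates and (6.4) give

$$\|g\|\le C\|\chi\Psi\|_{H^n(\mathbb R)}\le P^C,\qquad\|w-Gg\|\le C\|(1-\chi)\Psi\|_{L^2(\mathbb R)}\le P^Ce^{-\gamma}.$$

Apply Theorem 2.1 to $g$ with parameter $\lambda_3$. By (4.3) and (6.3),

$$u_3(b_2+P^{-2})\le\lambda_3-\gamma+C,\qquad\lambda_3\le u_4(b_3)\le\lambda-\gamma.$$

We obtain $h\in L^2(B_1)$ with

$$\|h\|\le P^Ce^{\lambda-\gamma},\qquad\|w-Gh\|\le P^Ce^{-\gamma}.\tag{6.6}$$

*The contradiction.* Suppose that $1+\|f\|\le e^{v_*-\gamma}$, and put $y=G(f_0-f)$. By (6.1), $\|y\|\le P^C$. For large $A$, (6.5) and (6.6) give

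$$\operatorname{Re}\langle y,Gh\rangle\ge P^{-C_1},\qquad\|Gh\|\le P^{C_1},$$

with $C_1$ independent of $A$. Hence $f'=f+P^{-3C_1}h$ satisfies

$$D(f')^2\le D(f)^2-NP^{-4C_1}.$$

Use $f'$ as the competitor in (5.1). Since $p\lambda\le\log N$ and $\gamma\le\lambda\le\log N$, we get

$$NP^{-4C_1}\le P^C\big(\sqrt N+e^{p(\lambda-\gamma)}\big)\le P^CNe^{-\gamma/2}.$$

This is impossible for large $A$. Therefore $\log(1+\|f\|)>v_*-\gamma\ge\lambda-C\epsilon\lambda$, which completes the proof. □

*Proof of Corollary 3.2.* In (a), (2.1) and (2.2) give $kb\sim\lambda/\log\lambda$ and $U\sim kb\operatorname{arccosh}R$. Thus $U=o(\lambda)$, and $\lambda\sim\frac12\log N$ by (3.1).

In (b), $\lambda=\frac12\log N$ and $b-1\sim\log N/(\pi k)$. The substitution $s=1+t(b-1)$ gives

$$\frac U\lambda\to\frac2\pi\int_0^\vartheta\sqrt{\frac{1-t}t}\,dt=\frac2\pi\Big(\arcsin\sqrt\vartheta+\sqrt{\vartheta(1-\vartheta)}\Big).$$

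In (c), $b\to1$. Eventually $U=\lambda$, and (3.1) gives $U=p^{-1}\log N$.

In all three cases $U/\log P\to\infty$, so Theorem 3.1 applies. □

*Proof of Theorem 3.3.* The upper bound follows from (6.1). For the lower bound, constants may depend on $r$ and $R$.

Choose a nonzero even function $\chi\in C_c^\infty(-r/2,r/2)$ with $0\le\chi\le1$. Let $\omega$ be the bounded harmonic function on $\mathbb C\setminus[-1,1]$ with boundary values $\chi$. Under the Joukowski map, it becomes the harmonic extension of $\chi(\cos\varphi)$ to the unit disc. Hence $0\le\omega\le1$, $\omega(R)>0$, and $\omega$ is $\frac12$-Hölder continuous.

Near the points of $[-1,1]$ outside $\operatorname{supp}\chi$, the function $\omega$ is subharmonic, since it is nonnegative and vanishes on the slit. Along $(-r,r)$ it is smooth up to each side. Thus

$$\Delta\omega\ge-C\,dx\big|_{[-r,r]}.$$

Let $\gamma=A\log P$ and $v=u_{\lambda-\gamma}+\gamma\omega$. We fix $A$ below, and then take $C_*$ large. By (2.2) and (2.3), a large $C_*$ ensures that

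$$\gamma\le\lambda/2,\qquad U/\lambda\le\omega(R)/2,\qquad k\,b(\lambda-\gamma)\ge cP/\log P.$$

By (4.1), the density of $\Delta u_{\lambda-\gamma}$ on $(-1,1)$ is at least $2k\,b(\lambda-\gamma)$. For large $C_*$ this exceeds $C\gamma$. Hence $v$ is a weight, with $C_0$ independent of $A$.

We have $v=0$ on $[r,1]$, $v\le\gamma$ on $[0,r]$, and $\sup_{\mathbb R}v\le\lambda$. By (4.4), $v(R)\ge U+\gamma\omega(R)/2$. Now (4.6) and (6.1) give

$$P^{-C}e^{U+\gamma\omega(R)/2}\le P^Ce^U+e^\gamma\big(1+\|f\|_{L^2(B_r)}\big).$$

Choose $A$ so large that the first term on the right is absorbed. The lower bound follows. □

## 7. Proofs of theorems in Section 3.2

*Proof of Theorem 3.4(a).* Let $\rho_0$ be the least grid point with $\rho_0\ge R$. Apply (5.5) to $\Pi_{\rho_0}$ with $h=f_0$, and apply (5.4) to every $\Pi_\rho$. There are at most $P^C$ grid points. Markov's inequality therefore shows that the joint posterior concentrates on the set where

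$$\mathcal E(f)+P^a(\rho-\rho_0)\le P^C,$$

with $C$ independent of $a$.

Since $\mathcal E(f)\ge\frac14D(f)^2+\varepsilon_0\|f\|^p-Z^2$, for large $a$ we obtain

$$\rho\le R+2P^{-2},\qquad D(f)+\|f\|\le P^{C+a}.\tag{7.1}$$

As $\ell\gtrsim P^{-2}$, only the lower bound for $\rho$ remains.

Suppose that $\rho<R$. The dilation $x\mapsto x/\rho$ changes $k$ to $\rho k\le2P$ and the outer radius to $R/\rho$. It changes the norms by bounded factors and preserves Assumption 1 with a larger $M$.

Apply Theorem 2.2 after this dilation, with $\lambda=\frac12\log N$. By (7.1) and the monotonicity of $U_\lambda$ in $k$,

$$U_{(\log N)/2}(R/\rho)\le C\log P,$$

where $C$ now depends on $a$. If $N\ge P^A$ with $A$ large, then (2.3) forces $R/\rho-1\le C\ell\log^2P$. □

*Proof of Theorem 3.4(b).* Let $\delta=\ell\log^2P$, so that $\delta\le CP^{-1}\log^2P$. Put

$$g=|\mathcal S^{n-1}|^{-1}\delta^{M-1}\mathbf 1_{\{1<|x|<1+\delta\}}.$$

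Apply Theorem 2.1 with $\lambda=\frac12\log N$. By (2.3), $U_\lambda(1+\delta)\le\sqrt2\log P$. Since $M\ge2n+2$, for large $P$ we have

$$T\le CP^{2n+\sqrt2}\delta^M\le\tfrac12.$$

We obtain $h$ with $\|h\|_{L^\infty(B_1)}\le\frac12$ and $\|G(g-h)\|\le\frac12N^{-1/2}$.

For large $P$, the sources $\mathbf 1_{B_1}+g$ and $\mathbf 1_{B_1}+h$ both satisfy Assumption 1. Their outer radii are $1+\delta$ and $1$. Their laws in (1.1) differ by a Gaussian shift of at most half a standard deviation, so their total variation distance is less than $1/5$. Any estimator therefore errs by at least $\delta/2$, with probability at least $2/5$, under one of them. □

## References

[BLT10] G. Bao, J. Lin, and F. Triki. A multi-frequency inverse source problem. *J. Differential Equations*, 249:3443–3465, 2010.

[BDM19] D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35:015011, 2019.

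[BK17] A. Bonami and A. Karoui. Spectral decay of time and frequency limiting operator. *Appl. Comput. Harmon. Anal.*, 42:1–20, 2017.

[CIL16] J. Cheng, V. Isakov, and S. Lu. Increasing stability in the inverse source problem with many frequencies. *J. Differential Equations*, 260:4786–4804, 2016.

[EY12] A. Eremenko and P. Yuditskii. Comb functions. *Contemp. Math.*, 578:99–118, 2012.

[GS04] A. Goldenshluger and V. Spokoiny. On the shape-from-moments problem and recovering edges from noisy Radon data. *Probab. Theory Related Fields*, 128:123–140, 2004.

[Hör90] L. Hörmander. *An introduction to complex analysis in several variables*. North-Holland, third edition, 1990.

[IN20] M. Isaev and R. G. Novikov. Hölder-logarithmic stability in Fourier synthesis. *Inverse Problems*, 36:125003, 2020.

[KvdV06] B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34:837–877, 2006.

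[KSZ24] P.-Z. Kow, M. Salo, and S. Zou. Increasing resolution and instability for linear inverse scattering problems. arXiv:2404.18482, 2024.

[KW25] P.-Z. Kow and J.-N. Wang. Frequency dependent contraction rates for the Bayesian method to the inverse source problem. Preprint, April 2025.

[KS03] S. Kusiak and J. Sylvester. The scattering support. *Comm. Pure Appl. Math.*, 56:1525–1548, 2003.

[Lan86] H. J. Landau. Extrapolating a band-limited function from its samples taken in a finite interval. *IEEE Trans. Inform. Theory*, 32:464–470, 1986.

[PSK03] R. Potthast, J. Sylvester, and S. Kusiak. A 'range test' for determining scatterers with unknown physical properties. *Inverse Problems*, 19:533–547, 2003.

[Ran95] T. Ransford. *Potential theory in the complex plane*. Cambridge University Press, 1995.

[Ray13] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7:2516–2549, 2013.

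[SS26] F. Seizilles and M. Siebel. Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177, 2026.

[Sle65] D. Slepian. Some asymptotic expansions for prolate spheroidal wave functions. *J. Math. and Phys.*, 44:99–140, 1965.
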